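# On the accuracy of Lorenz curve estimation under entropy constraints on the sampling design

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $n$ units are drawn from $N$ by a high-entropy design with inclusion probabilities proportional to size, the Hájek estimator of the Lorenz curve has error of order $n^{-1/2}$. This paper determines how much can be gained if the inclusion probabilities are kept, but the entropy may fall short of its maximum by $\Delta$. The size measure is assumed to have a density bounded above and below on an interval $[1,b]$. Income depends smoothly and monotonically on it, with conditional standard deviation at most $\sigma\le1$. For large $n\le N/(2b)$ and $0\le\Delta\le\min(n,N/\log N)$, the minimax half-width of a confidence band for the finite population Lorenz curve has exact order
$$n^{-1/2}\{\sigma+(1+\Delta)^{-3/2}\}.$$
For the superpopulation curve, $N^{-1/2}$ must be added. The lower bound covers all estimators based on the sampled records and their weights. The upper bound is attained by the Hájek estimator under a new fixed size design.

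## 1. Introduction

Comparisons of income inequality usually rest on Lorenz curves estimated from survey data. The agency that draws the sample knows a size measure for every population unit, whereas the analyst receives only the sampled records and their weights. For this situation, Conti et al. (2018) proposed a Hájek type estimator and a confidence band with half-width of order $n^{-1/2}$. Their key condition is that the design be asymptotically equivalent to the rejective design, which has maximal entropy.

We ask how far this accuracy can be improved by changing the estimator and relaxing the entropy condition, while leaving the weights unchanged. Under the assumptions of Section 2, an entropy loss $\Delta$ can reduce the part of the error explained by the size measure by the factor $(1+\Delta)^{-3/2}$, and no further, up to constants. The gain matters when the size measure predicts income closely, as it may when a public file is drawn from a register. In the noiseless case, for instance, error $1/n$ for the finite population curve costs an entropy loss of exact order $n^{1/3}$, a vanishing fraction of the total entropy.

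The tension between randomizing and restricting a sample is discussed by Tillé and Wilhelm (2017). The cube method (Deville and Tillé, 2004) gives balanced samples with exact inclusion probabilities, but does not maximize entropy. Rejecting unbalanced samples (Fuller, 2009) alters the inclusion probabilities. Chauvet (2012) computes entropies of particular ordered designs, and de Azevedo and Gölz (2026) give algorithms for maximum entropy sampling under quotas. Balance is traded against robustness in Harshaw et al. (2024), and against predictability in McNulty and Raban (2026).

As for lower bounds, Morikawa et al. (2025) obtain efficiency bounds under Poisson sampling when weights are known only for sampled units. Chiba and Morikawa (2026) treat dependent designs when the analyst observes the whole frame, and find bounds that depend on the design only through its limiting inclusion probabilities. These results concern variances at the root-$n$ scale. To our knowledge, matching upper and lower rates for a whole curve, as a function of the entropy loss, have not been obtained before.

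The exponent $3/2$ corresponds to the small ball exponent $2/3$ of integrated Brownian motion (Khoshnevisan and Shi, 1998). That result is only a guide here: our designs must have exact inclusion probabilities, and our lower bounds must cover estimators that decode information placed in the sample by the design.

Section 2 sets out the problem and Section 3 states the main result. The design is constructed in Section 4, and the lower bounds are given in Section 5. Section 6 contains further consequences and limitations. Technical proofs are in the Appendix.

## 2. The problem

### 2.1 Superpopulation model and Lorenz curves

The population values $(y_i,x_i)$, $i=1,\dots,N$, are realizations of i.i.d. copies of $(Y,X)$, where $Y\ge0$ is income and $X$ is the size measure. The vector $(x_1,\dots,x_N)$ is the *frame*. A distribution with quantile function $Q$ and positive mean has Lorenz curve
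$$p\mapsto \int_0^pQ(u)\,du\Big/\int_0^1Q(u)\,du,\qquad 0\le p\le1 .$$
The point mass at zero is assigned the diagonal. We write $L$ for the Lorenz curve of $Y$, $L_N$ for that of $y_1,\dots,y_N$, and $\|\cdot\|$ for the supremum norm.

### 2.2 Sampling design and entropy

Let $D=(D_1,\dots,D_N)$ be the indicator vector of the sample $s$. A *design* assigns to each frame a law $P$ for $D$, with fixed size $n$ and inclusion probabilities
$$\pi_i=nx_i\Big/\sum_{j=1}^Nx_j .$$
Given the frame, $D$ is independent of the incomes. Put $f=n/N$.

For $q\in[0,1]^N$, write $|q|=\sum q_i$, and let $Po_q$ be the law of independent Bernoulli variables with means $q_i$. The rejective design $P_R$ maximizes $\mathrm{Ent}(P)=-\sum_sP(s)\log P(s)$ among designs. It has the form $Po_q(\,\cdot\mid |D|=n)$ (Chen et al., 1994). The *entropy deficit* of $P$ is
$$\mathrm{def}(P)=\mathrm{Ent}(P_R)-\mathrm{Ent}(P)=\mathrm{KL}(P\,\|\,P_R),$$
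where KL is the Kullback–Leibler divergence. Let $\mathcal D(\Delta)$ be the class of designs with deficit at most $\Delta$ for every frame. Since KL dominates the squared Hellinger distance, a vanishing deficit implies the high entropy condition of Conti et al. (2018).

An *estimator* is any continuous curve $\hat L$ computed from $N$, $s$ and $(y_i,x_i,\pi_i)_{i\in s}$. It may be tailored to the design. The Hájek estimator $\hat L_H$ is the Lorenz curve of the distribution giving mass proportional to $1/\pi_i$ to $y_i$, $i\in s$.

### 2.3 Assumptions

Fix $b\ge2$, $\Lambda\ge2b$ and $0<\alpha<1/2$.

* **A1.** $X$ takes values in $[1,b]$, where it has a density between $1/\Lambda$ and $\Lambda$.
* **A2.** $Y=m(X,\xi)$, with $\xi$ independent of $X$. Each function $m(\cdot,\xi)$ is non-negative, non-decreasing and twice continuously differentiable, and $E\|m(\cdot,\xi)\|_{C^2}\le\Lambda$. Here $\|m\|_{C^2}=\max(\|m\|,\|m'\|,\|m''\|)$.
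* **A3.** $EY\ge1$, and $\mathrm{Var}\,m(x,\xi)\le\sigma^2$ for all $x$, where $0\le\sigma\le1$.
* **A4.** $n\le N/(2b)$ and $0\le\Delta\le\min(n,N/\log N)$.

Let $\mathcal M(\sigma)$ be the class of superpopulations satisfying A1–A3. The function $m$ and the laws of $X$ and $\xi$ are unknown. An example is the ratio model $Y=X\xi$, with $\xi\ge0$, $E\xi=1$ and $\mathrm{Var}\,\xi\le\sigma^2/b^2$. By A4,
$$f/b\le\pi_i\le bf\le1/2 .$$

Positive constants $c,C,n_0$ depend only on $b,\Lambda,\alpha$, and may change from line to line.

## 3. Basic results

Let $\varepsilon_{\rm fin}$ be the infimum of the numbers $\varepsilon$ for which some design in $\mathcal D(\Delta)$ and some estimator satisfy
$$\Pr(\|\hat L-L_N\|\le\varepsilon)\ge1-\alpha\quad\text{throughout }\mathcal M(\sigma).$$
The probability refers to both the population and the sample. Define $\varepsilon_{\rm sup}$ in the same way, with $L$ in place of $L_N$. Put
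$$\rho=n^{-1/2}\{\sigma+(1+\Delta)^{-3/2}\}.$$

**Proposition 1.** *Under A4, for $n\ge n_0$,*
$$c\rho\le\varepsilon_{\rm fin}\le C\rho,\qquad c(\rho+N^{-1/2})\le\varepsilon_{\rm sup}\le C(\rho+N^{-1/2}).$$
*Both upper bounds are attained by $\hat L_H$, under one design that does not depend on $\sigma$ or $\alpha$.*

*Proof.* The upper bounds are Proposition 3(a). The lower bounds follow from Proposition 4, using part (b) for $L_N$ when $f>f_0$. ∎

Thus no estimator improves on the order $n^{-1/2}$ when $\Delta$ stays bounded. When $n/N$ has a positive limit, as in Conti et al. (2018), this order is optimal for $L$ at every deficit, while for $L_N$ it can be improved if $\sigma\to0$ and $\Delta\to\infty$.

**Corollary 1.** *Consider the class $\mathcal M(0)$, and let $n\to\infty$ with $n\le N/(2b)$.*

*(i) For $1/2<\beta<2$, we have $\varepsilon_{\rm fin}=O(n^{-\beta})$ if $\Delta=n^{(2\beta-1)/3}$, but not if $\Delta=o(n^{(2\beta-1)/3})$.*

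*(ii) If $N\ge n^4$, there are designs with $\mathrm{Ent}(P)/\mathrm{Ent}(P_R)\to1$ and $\|\hat L_H-L\|=O_p(n^{-2})$. When $Y=X$ is uniform, every sample has $\|\hat L_H-L\|\ge cn^{-2}$.*

*Proof.* See Appendix. ∎

## 4. The sampling procedure

The range of $X$ is divided into cells, which are sampled in turn. The errors in count and in total size made in one cell are cancelled by adjusting the probabilities in the next. Sequential adjustment of probabilities appears in Bondesson and Thorburn (2008), and error feedback is the principle of sigma-delta quantization (Daubechies and DeVore, 2003). Here the error in each cell must be bounded with certainty, at a bounded entropy cost.

### 4.1 Sampling within a cell

For a vector indexed by a finite ordered set, put $\|v\|_*=\max_k|\sum_{i\le k}v_i|$. For a law $\nu$ on binary vectors with mean $\theta$, put
$$J(\nu)=\mathrm{KL}(\nu\,\|\,Po_\theta)=\mathrm{Ent}(Po_\theta)-\mathrm{Ent}(\nu).$$

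**Lemma 1.** *Let $\mathcal U$ be a finite ordered set, $M\ge1$, and $\theta\in[0,1]^{\mathcal U}$ with $|\theta|\le M$.*

*(i) There is a law $\nu$ on $\{0,1\}^{\mathcal U}$ with mean $\theta$ and $J(\nu)\le\log2$, such that*
$$\|D-\theta\|_*\le C\sqrt M\ \text{ a.s.},\qquad \mathrm{Var}_\nu\sum v_iD_i\le16\sum\theta_iv_i^2\ \text{ for all }v. \tag{1}$$

*(ii) If $|\theta|$ is an integer, there is a law with mean $\theta$ that satisfies (1), has $|D|=|\theta|$ a.s., and has $J(\nu)\le\frac12\log M+C$.*

*Proof.* See Appendix. ∎

### 4.2 Sampling scheme

Divide $[1,b]$ into cells $I_1,\dots,I_K$ of length $h=(b-1)/K$. Let $\mathcal U_k$ be the set of units with $x_i\in I_k$, ordered by $x_i$. With $\kappa=1/(6b\Lambda)$, call the frame *regular* if each third of each cell contains between $\kappa N/K$ and $N/(\kappa K)$ units.

For a regular frame and a vector $e$ on $\mathcal U_k$, define a vector $A_ke$ on $\mathcal U_{k+1}$. It is constant on the first third of the cell, zero on the middle third, and constant on the last third. The two constants are determined by
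$$\sum_j(A_ke)_j=\sum_ie_i,\qquad \sum_j(A_ke)_jx_j=\sum_ie_ix_i. \tag{2}$$
The map $A_k$ is linear. The sample is drawn as follows.

1. Set $\theta^{(1)}=\pi$ on $\mathcal U_1$.
2. For $k=1,\dots,K-1$, draw $D$ on $\mathcal U_k$ from the law of Lemma 1(i) with mean $\theta^{(k)}$. Put $e_k=D-\theta^{(k)}$ on $\mathcal U_k$, and $\theta^{(k+1)}=\pi-A_ke_k$ on $\mathcal U_{k+1}$.
3. Draw $D$ on $\mathcal U_K$ from the law of Lemma 1(ii) with mean $\theta^{(K)}$, and put $e_K=D-\theta^{(K)}$ there.

We take $K=\lfloor c_1\Delta\rfloor$, for a small constant $c_1=c_1(b,\Lambda)$. If $K=0$ or the frame is not regular, the rejective design is used instead. The imbalance of a sample is measured by
$$\Gamma=\sup_{1\le t\le b}\Big|\sum_i(D_i-\pi_i)(x_i-t)_+\Big|.$$

**Proposition 2.** *Under A4, for frames in $[1,b]^N$, the scheme defines a design $P\in\mathcal D(\Delta)$ with the following properties.*

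*(a) For every frame and every vector $z$, $\mathrm{Var}_P\sum z_iD_i\le C\sum\pi_iz_i^2$.*

*(b) Under A1, outside a set of frames of probability at most $1/N$, $E_P\Gamma\le C\sqrt n\,(1+\Delta)^{-3/2}$.*

**Proposition 3.** *Assume A4, and use the design of Proposition 2.*

*(a) Under A1–A3, for $n\ge n_0$, with probability at least $1-\alpha$,*
$$\|\hat L_H-L_N\|\le C\rho\quad\text{and}\quad\|L_N-L\|\le CN^{-1/2}.$$

*(b) For any fixed superpopulation with $X\in[1,b]$, $Y\ge0$ and $0<EY^{2+\eta}<\infty$ for some $\eta>0$, we have $\|\hat L_H-L\|=O_p(n^{-1/2})$.*

*Proofs.* See Appendix. ∎

By part (b), the usual rate is retained when the assumed relation between income and size fails.

## 5. Lower bounds for fixed-size confidence bands

**Proposition 4.** *There are constants $c,f_0,n_0$ such that, under A4 and for $n\ge n_0$, no design in $\mathcal D(\Delta)$ and no estimator yield a band $\hat L\pm\varepsilon$ of level $1-\alpha$ in any of the following cases.*

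*(a) The class is $\mathcal M(0)$ and $\varepsilon\le cn^{-1/2}(1+\Delta)^{-3/2}$. The target is $L$, or it is $L_N$ and $f\le f_0$.*

*(b) The superpopulation is known to have $Y=X$ uniform on $[1,b]$, the target is $L_N$, and $\varepsilon\le cN^{-1/2}(1+\Delta)^{-3/2}$.*

*(c) The class is $\mathcal M(0)$, the target is $L$, and $\varepsilon\le cN^{-1/2}$.*

*(d) The class is $\mathcal M(\sigma)$ with $\sigma>0$, the target is $L$ or $L_N$, and $\varepsilon\le c\sigma n^{-1/2}$.*

*Proof.* See Appendix. ∎

Parts (a) and (b) share one idea. A narrow band determines the curvature of the target in many cells at once. Under conditional Poisson sampling this has exponentially small probability, and a design can make it likely only by losing a proportional amount of entropy. The proofs must allow for the fact that the data reveal the population total $\sum x_j=nx_i/\pi_i$ exactly.

The bounds also restrict random half-widths, such as those produced by resampling. If a band of level $1-\alpha_1$ has half-width at most $\varepsilon$ with probability $1-\alpha_2$, then $\hat L\pm\varepsilon$ has level $1-\alpha_1-\alpha_2$. Proposition 4 applies whenever $\alpha_1+\alpha_2<1/2$.

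## 6. Gini index, Lorenz dominance and limitations

The error in the Gini index is at most twice the uniform error in the Lorenz curve, so the upper bounds carry over to it. For two populations, reject the hypothesis $L_1\ge L_2$ when the band for $L_1$ lies strictly below the band for $L_2$ at some point. With bands of level $1-\alpha/2$, this test has size at most $\alpha$. Its power is at least $1-\alpha$ against violations exceeding twice the sum of the half-widths. Optimality is not claimed for these two problems.

The laws in Lemma 1 come from a fixed point theorem, and no efficient algorithm for them is given. The constants are not optimized. Unbounded size measures and multi-stage designs are not treated.

## Appendix

### Preliminary facts

**Bernoulli sums.** If $W$ is a sum of independent Bernoulli variables with variance $v$, then
$$\max_k\Pr(W=k)\le\frac{C}{\sqrt{1+v}},\qquad \Pr(W=EW)\ge\frac{c}{\sqrt{1+v}}\ \text{ if }EW\in\mathbb Z. \tag{3}$$
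The first bound follows by Fourier inversion from $|Ee^{itW}|\le e^{-2v\sin^2(t/2)}$. The second follows from Chebyshev's inequality, since an integer mean is a mode (Darroch, 1964).

**A coupling.** Let $\beta$ be a law $Po_q$, possibly conditioned on $|D|$, and let $\bar q$ be its mean. If $0<\bar q_i<1$, the laws $\beta(\cdot\mid D_i=0)$ and $\beta(\cdot\mid D_i=1)$ can be coupled so that the second sample is obtained from the first by adding $i$ and removing at most one unit.

Without conditioning this is obvious. With conditioning, it holds because Poisson laws conditioned on consecutive sizes are stochastically ordered (Borcea et al., 2009), so that the samples can be nested. The coupling gives $\sum_j|\mathrm{Cov}_\beta(D_i,D_j)|\le2\bar q_i$, and hence
$$\mathrm{Var}_\beta\sum v_iD_i\le2\sum\bar q_iv_i^2. \tag{4}$$

**Divergences.** If $\nu$ has mean $\theta$, then
$$\mathrm{KL}(\nu\,\|\,Po_q)=J(\nu)+\mathrm{KL}(Po_\theta\,\|\,Po_q). \tag{5}$$

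**Duality.** For a distribution with mean $\mu$ and Lorenz curve $L$, let $S(t)=E(Y-t)_+=\int_0^1(Q(u)-t)_+du$, $t\ge0$. The last expression yields the familiar relations
$$\mu\{1-L(p)\}=\inf_{t\ge0}\{S(t)+(1-p)t\},\qquad S(t)=\max_p\,[\mu\{1-L(p)\}-(1-p)t]. \tag{6}$$
Since $S(0)=\mu$, the first relation gives, for two distributions,
$$\|L_1-L_2\|\le2\|S_1-S_2\|/\mu_2. \tag{7}$$
We write $S_N$ and $\hat S_H$ for the finite population and Hájek versions of $S$.

**A maximal inequality.** For independent non-negative $Y_i$ and constants $w_i$,
$$E\sup_{t\ge0}\Big|\sum w_i\{(Y_i-t)_+-E(Y_i-t)_+\}\Big|\le C\Big(\sum w_i^2\,\mathrm{Var}\,Y_i\Big)^{1/2}. \tag{8}$$
To prove it, symmetrize with independent copies $Y_i'$. The difference $(Y_i-t)_+-(Y_i'-t)_+$ does not change sign with $t$. We therefore obtain a Rademacher process with coefficients
$$a_i(t)=|w_i|\,|(Y_i-t)_+-(Y_i'-t)_+|,$$
which decrease continuously to zero. For $t<t'$,
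$$\|a(t)-a(t')\|_2^2\le\|a(t)\|_2^2-\|a(t')\|_2^2.$$
Hence $1+\|a(0)\|_2^2/r^2$ balls of radius $r$ cover the curve $a(\cdot)$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the conditional expected supremum by $C\|a(0)\|_2$, and (8) follows.

### Proof of Lemma 1

In case (i), let $\mathcal C=[0,1]^{\mathcal U}$ and $\beta_q=Po_q$. In case (ii), let
$$\mathcal C=\{q\in[0,1]^{\mathcal U}:|q|=|\theta|\},\qquad\beta_q=Po_q(\,\cdot\mid|D|=|\theta|).$$
By (3), $\beta_q$ is well defined and continuous in $q\in\mathcal C$.

*Truncation.* We first show that $E_{\beta_q}\|D-q\|_*\le C\sqrt{|q|}$. In case (i) this is Doob's inequality. In case (ii), put $v=\sum q_i(1-q_i)$, and split $\mathcal U$ into two parts, each contributing at least $v/2-1/4$ to $v$. By (3), the marginal law of either part has density at most $C$ with respect to its Poisson law. Doob's inequality can then be applied to each part.

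Choose $C_0\ge4$ so that $r(q)=C_0\sqrt{1+|q|}$ is at least twice this expectation. Put
$$\phi_q(D)=\big(1-\|D-q\|_*/r(q)\big)_+,\qquad \nu_q=\phi_q\,\beta_q/E_{\beta_q}\phi_q .$$
Then $E_{\beta_q}\phi_q\ge1/2$, so $\nu_q\le2\beta_q$.

*Matching the mean.* The map $\Psi(q)=E_{\nu_q}D$ is continuous from $\mathcal C$ to itself. It preserves coordinates equal to $0$ or $1$, so it maps every face into itself.

Such a map is onto, by the following standard argument. Suppose that it misses a point $\theta'$ of the relative interior. Send $q$ to the point where the ray from $\Psi(q)$ through $\theta'$ leaves $\mathcal C$. By Brouwer's theorem this map has a fixed point $q$, which lies on a proper face. That face also contains $\Psi(q)$, hence the intermediate point $\theta'$, a contradiction. As $\Psi(\mathcal C)$ is compact, it equals $\mathcal C$.

Take the lexicographically smallest $q$ with $\Psi(q)=\theta$, which is a measurable choice, and put $\nu=\nu_q$.

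*Properties.* On the support of $\nu$ we have $\|D-q\|_*\le r(q)$. Taking means gives $\|\theta-q\|_*\le r(q)$. Thus $|q|\le M+C_0\sqrt{1+|q|}$, so $r(q)\le C\sqrt M$. This proves the first part of (1).

By (5), $J(\nu)\le\mathrm{KL}(\nu\,\|\,Po_q)$. The density of $\nu$ with respect to $Po_q$ is at most $2$ in case (i), and at most $C\sqrt M$ in case (ii) by (3). This gives the bounds on $J$.

Finally, the coupling above changes $\phi_q$ by at most $1/r(q)\le1/4$. Hence $E_{\beta_q}(\phi_q\mid D_i=1)\ge1/4$, and $\theta_i\ge\bar q_i/4$, where $\bar q$ is the mean of $\beta_q$. Variances under $\nu$ are at most twice those under $\beta_q$, so (4) gives the second part of (1). ∎

Under A4, the lemma also yields
$$\big|J(P_R)-\tfrac12\log n\big|\le C. \tag{9}$$
The upper bound follows from part (ii) with $\theta=\pi$, because $P_R$ minimizes $J$ among designs. The lower bound follows from $J(P_R)\ge-\log Po_\pi(|D|=n)$ and (3), since $\sum\pi_i(1-\pi_i)\ge n/2$.

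### Proof of Proposition 2

For the rejective design, (a) is (4). Writing $(x-t)_+=\int_t^b1\{x>u\}\,du$, we also obtain $E_P\Gamma\le C\sqrt n$. This settles the case $K=0$, in which $\Delta<1/c_1$.

Let $K\ge1$. Under A1, Chernoff's bound shows that the frame fails to be regular with probability at most $6Ke^{-cN/K}$. This is at most $1/N$ for small $c_1$, because $K\le c_1N/\log N$. From now on the frame is regular, and $M=n/K\ge1/c_1$.

*The scheme is well defined.* Let $x'$ and $x''$ be the mean sizes in the first and last thirds of $I_{k+1}$. Let $a'$ and $a''$ be the totals of $A_ke$ on those thirds. By (2),
$$a''=\frac{\sum e_i(x_i-x')}{x''-x'},\qquad a'=\sum e_i-a''.$$
Here $x''-x'\ge h/3$, and $x'-x_i$ is non-increasing with values in $[0,4h/3]$. Summation by parts gives
$$|a''|\le4\|e\|_*,\qquad |a'|\le5\|e\|_*,\qquad |(A_ke)_j|\le\frac{5K\|e\|_*}{\kappa N}\le\frac{C\pi_j\|e\|_*}{M}. \tag{10}$$

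Regularity also gives $\sum_{\mathcal U_k}\pi_i\le CM$. If $\pi/2\le\theta^{(k)}\le3\pi/2$ coordinatewise, then (1) and (10) imply
$$\|e_k\|_*\le C\sqrt M,\qquad |\theta^{(k+1)}_j-\pi_j|\le C\pi_j/\sqrt M. \tag{11}$$
For small $c_1$, the last bound is at most $\pi_j/2$. By induction, all $\theta^{(k)}$ have coordinates in $[0,3/4]$, and the constants in (11) do not depend on $k$.

By the first equation in (2), $|\theta^{(K)}|$ equals $n$ minus the number of units already drawn. It is therefore an integer, and the final sample has size $n$. Extending vectors by zero,
$$D-\pi=\sum_{k<K}(e_k-A_ke_k)+e_K. \tag{12}$$
The $e_k$ are martingale differences and the $A_k$ are linear, so $E_PD=\pi$.

*Entropy.* Apply the chain rule for KL over the cells, and then (5). Each of the first $K-1$ cells contributes at most
$$\log2+E\sum_{j\in\mathcal U_k}\frac{(\theta_j^{(k)}-\pi_j)^2}{\pi_j(1-\pi_j)}\le C$$
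to $J(P)$, by (11). The last cell contributes at most $\frac12\log M+C$. By (9),
$$\mathrm{def}(P)=J(P)-J(P_R)\le CK,$$
which is at most $\Delta$ for small $c_1$.

*Balance.* By (2), the vector $e_k-A_ke_k$ annihilates every function that is affine on $I_k\cup I_{k+1}$. For fixed $t$, at most two terms of the sum in (12) therefore contribute to $\sum(D_i-\pi_i)(x_i-t)_+$.

On the support of such a term, $(x-t)_+$ is monotone and at most $2h$. By summation by parts and (10), its contribution is at most $Ch\|e_k\|_*$. The vector $e_K$ has sum zero, so it contributes at most $h\|e_K\|_*$. Hence
$$\Gamma\le Ch\sqrt M\le C\sqrt n\,K^{-3/2}$$
for every possible sample, which proves (b).

*Variance.* By (10) and $\|e\|_*\le(\#\mathcal U_k)^{1/2}\|e\|_2$, the Euclidean operator norm of $A_k$ is at most $C$. By (12), $\sum z_i(D_i-\pi_i)=\sum_k\langle v_k,e_k\rangle$ for non-random vectors with $\sum_k\|v_k\|_2^2\le C\|z\|_2^2$. Orthogonality of martingale differences and (1) bound the variance by $Cf\|z\|_2^2\le C\sum\pi_iz_i^2$. ∎

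### Proof of Proposition 3

Let $\bar x,\bar y$ be the population means, and put
$$w_i=\frac{D_i-\pi_i}{N\pi_i}=\frac{\bar x(D_i-\pi_i)}{nx_i},\qquad V=\sum w_i,\qquad W(t)=\sum w_i(y_i-t)_+ .$$
Then $\sum w_i^2\le C/n$, $1+V\ge1/b$, and $\hat S_H=(S_N+W)/(1+V)$. By (7),
$$\|\hat L_H-L_N\|\le2b\,(\|W\|/\bar y+|V|). \tag{13}$$

(a) Suppose that $\varphi$ is absolutely continuous on $[1,b]$ and $\varphi'$ has bounded variation. Then
$$\varphi(x)=\varphi(1)+\varphi'(1+)(x-1)+\int_{(1,b)}(x-u)_+\,d\varphi'(u).$$
Since $\sum(D_i-\pi_i)=0$, it follows that
$$\Big|\sum(D_i-\pi_i)\varphi(x_i)\Big|\le\{|\varphi'(1+)|+\mathrm{TV}(\varphi')\}\,\Gamma. \tag{14}$$
Taking $\varphi(x)=1/x$ gives $|V|\le C\Gamma/n$.

Next take $\varphi(x)=(m(x,\xi)-t)_+/x$. By monotonicity, $\{x:m(x,\xi)>t\}$ is an interval. The factor in braces in (14) is therefore at most $C\|m(\cdot,\xi)\|_{C^2}$, uniformly in $t\ge0$. Averaging over $\xi$ shows that the mean of $W(t)$, given the frame and $D$, is at most $C\Gamma/n$ in absolute value. Applying (8) conditionally,
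$$E(\|W\|\mid\text{frame},D)\le C(\Gamma/n+\sigma/\sqrt n).$$

Since $\mathrm{Var}\,Y\le1+\Lambda^2$, we have $\Pr(\bar y<1/2)\le C/N$. Proposition 2(b), Markov's inequality and (13) give the first bound with probability at least $1-\alpha/2$. The second holds with the same probability, by (8) with $w_i=1/N$ and (7).

(b) Proposition 2(a) gives $E|V|\le Cn^{-1/2}$ and
$$E\|W\|\le\int_0^\infty E\Big|\sum w_i1\{y_i>u\}\Big|\,du\le\frac C{\sqrt n}\int_0^\infty\sqrt{\Pr(Y>u)}\,du.$$
The last integral is finite. The claim follows from (13), (7) and (8). ∎

### Proof of Proposition 4

*Change of design.* Let $Z=Po_\pi(|D|=n)$ and $P_0=Po_\pi(\,\cdot\mid|D|=n)$. By (3), $c\le\sqrt n\,Z\le C$ for every frame. For $P\in\mathcal D(\Delta)$, (9) gives
$$\mathrm{KL}(P\,\|\,P_0)=J(P)+\log Z\le\Delta+C.$$
Generate the population in any way, and then sample by $P$ or by $P_0$. Denote the two joint laws by $\mathbf P$ and $\mathbf P_0$. The data processing inequality gives, for every event $E$,
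$$\mathbf P(E)\log\frac1{\mathbf P_0(E)}\le\Delta+C. \tag{15}$$

In parts (a)–(c) we take $Y=X$. The data are then equivalent to $(s,(x_i)_{i\in s},T)$, where $T=\sum_{j=1}^Nx_j$. Put $\lambda=n/T$, so that $\pi_i=\lambda x_i$ and $1/2\le1-\lambda x\le1$ on $[1,b]$. The superpopulations in these parts all have mean $\mu=(1+b)/2$.

The mean of the target distribution, $\mu$ or $T/N$, is thus known. Substituting it and $\hat L$ into the second formula of (6) gives a statistic $\tilde S$. Whenever the band covers its target, $\tilde S$ is uniformly within $b\varepsilon$ of $S$ or $S_N$, respectively.

We again use $K$ cells of length $h=(b-1)/K$, with midpoints $t_k$.

**(a)** We use a hypercube of alternatives, as in the methods of Assouad and Fano (Tsybakov, 2009). Let $K=\lceil A(1+\Delta)\rceil$, with a large constant $A$ to be chosen, and let
$$\delta=\min\{1/2,\sqrt{K/(16n)}\}.$$
Let $\psi_k$ equal $1$ on the two outer quarters of $I_k$, $-1$ on its middle half, and $0$ elsewhere. It is orthogonal to $1$ and $x$. Draw $\omega$ uniformly from $\{-1,1\}^K$, and give $X$ the density
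$$g_\omega=\frac1{b-1}\Big(1+\delta\sum_k\omega_k\psi_k\Big).$$
These superpopulations belong to $\mathcal M(0)$. The event $G=\{|T-N\mu|\le2b\sqrt N\}$ has probability at least $15/16$.

*Step 1: domination by an i.i.d. experiment.* Under a law $\mathbf Q_\omega$, let $s$ be a uniform $n$-subset, let the sampled sizes be i.i.d. with density $xg_\omega(x)/\mu$, and let $T$ be uniform on the interval defining $G$, all independently. We claim that, given $\omega$, the law of the data under $\mathbf P_0$ is at most $C\mathbf Q_\omega$ on $G$.

Use $1/Z\le C\sqrt n$, and integrate out the non-sampled sizes with $T$ held fixed. The density of the data is at most
$$C\sqrt n\,(\lambda\mu)^n(1-\lambda\mu)^{N-n}\;\zeta\Big(T-\sum_{i\in s}x_i\Big)\prod_{i\in s}\frac{x_ig_\omega(x_i)}\mu .$$
Here $\zeta$ is the $(N-n)$-fold convolution of the density $(1-\lambda x)g_\omega(x)/(1-\lambda\mu)$, which is bounded by $3$.

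A sum of $r$ independent variables with densities bounded by $a$ has density bounded by $a\sqrt{2/r}$ (Bobkov and Chistyakov, 2014). Hence $\zeta\le CN^{-1/2}$. Also, by (3),
$$(\lambda\mu)^n(1-\lambda\mu)^{N-n}\le f^n(1-f)^{N-n}\le Cn^{-1/2}\binom Nn^{-1}.$$
These bounds prove the claim.

*Step 2: recovery of the signs is unlikely.* For any estimator $\hat\omega$, let $E$ be the event that at least $3K/4$ of its signs are correct. Let $\mathbf Q$ be the law $\mathbf Q_\omega$ with $\delta=0$. Under $\mathbf Q$, the likelihood ratio $d\mathbf Q_\omega/d\mathbf Q$ has second moment $(1+\delta^2)^n\le e^{K/16}$.

If the data have law $\mathbf Q$ and are independent of $\omega$, Hoeffding's inequality bounds the probability of $E$ by $e^{-K/8}$. The Cauchy–Schwarz inequality and Step 1 give
$$\mathbf P_0(E\cap G)\le Ce^{-K/32},$$
with $C$ independent of $A$. By (15), we can fix $A$ so large that
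$$\mathbf P(E\cap G)<1/4. \tag{16}$$
Since $\Delta\le n$, we now have $K\le Cn$, and so $\delta^2\ge cK/n$.

*Step 3: a narrow band recovers the signs.* Put
$$\nabla_kS=S(t_k)-\tfrac12\{S(t_k-h/2)+S(t_k+h/2)\}.$$
For any distribution, $\nabla_kS$ is minus the mean of $\frac12(h/2-|X-t_k|)_+$. Let $S_\omega$ correspond to $g_\omega$, and $S_0$ to the uniform density. Direct integration gives
$$\nabla_kS_\omega=\nabla_kS_0+\omega_k\gamma,\qquad\gamma=\frac{\delta h}{16K}\ge cn^{-1/2}(1+\Delta)^{-3/2}.$$
Let $\hat\omega_k$ be the sign of $\nabla_k(\tilde S-S_0)$, and suppose that $\varepsilon<\gamma/(4b)$. If the band covers $L$, all the signs are correct.

If the band covers $L_N$, the sign $\hat\omega_k$ is correct unless $|\nabla_k(S_N-S_\omega)|>\gamma/2$. Given $\omega$, the variance of $\nabla_kS_N$ is at most $h^2/(16KN)$. This exception therefore has probability at most $64K/(N\delta^2)\le Cf$. For $f\le f_0$ with $f_0$ small, Markov's inequality shows that more than $K/4$ exceptions occur with probability at most $1/8$.

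In either case, coverage $1-\alpha>1/2$ implies $\mathbf P(E\cap G)\ge\frac12-\frac1{16}-\frac18$, contradicting (16).

**(b)** Take $K=\lceil A(1+\Delta)\rceil$, with a new constant $A$. By A4, $N/K\to\infty$ as $N\to\infty$, uniformly in $\Delta$. Within each cell, pair the units in the order of their labels, leaving at most one unpaired. Call a pair in $I_k$ *good* if its midpoint is within $h/5$ of $t_k$, and *free* if neither member is sampled.

*Step 1: many good pairs are free.* Given the cell memberships, pairs are independently good with probability $0.64$. Cells with more than $2N/K$ units contain $o_p(N)$ units in all, because the probability that a given unit lies in such a cell tends to zero. So, with probability tending to one, at least $0.31N$ good pairs lie in cells with at most $N/K$ pairs.

Any sample meets at most $n\le N/4$ pairs, leaving at least $0.06N$ of these good pairs free. It follows that at least $0.03K$ cells each contain at least $r=0.03N/K$ free good pairs. Call this last event $G'$. Then $\mathbf P(G')\to1$, uniformly over designs.

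*Step 2: conditional independence.* Let $\mathbf P_1$ be the joint law of the frame and $s$ with density proportional to $Po_\pi(s)1\{\#s=n\}$. The bounds on $Z$ give $\mathbf P_0\le C\mathbf P_1$.

Condition on $s$, the cell memberships, the sizes of all units outside free pairs, and the midpoints of the free pairs. This determines $T$, the data and $G'$. Write the sizes in a free pair of $I_k$ as $z+u$ and $z-u$. Under $\mathbf P_1$, the variables $u$ are conditionally independent, with densities proportional to
$$\{1-\lambda(z+u)\}\{1-\lambda(z-u)\},\qquad |u|\le h/2-|z-t_k|.$$
These densities are within a factor $4$ of uniform.

The pair contributes $z-t_k+\max(|u|,|z-t_k|)$ to $NS_N(t_k)$. Its contribution to $NS_N(t_l)$, $l\ne k$, does not depend on $u$. Hence $S_N(t_1),\dots,S_N(t_K)$ are conditionally independent.

*Step 3: anti-concentration.* For a free good pair, $\max(|u|,|z-t_k|)$ is at most $h/5$ with probability at least $c$, and at least $h/4$ with probability at least $c$. It is bounded by $h$ and has variance at least $ch^2$. In a cell with at least $r$ such pairs, the Berry–Esseen inequality bounds the conditional probability of $|S_N(t_k)-\tilde S(t_k)|\le b\varepsilon$ by
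$$C(N\varepsilon/h+1)/\sqrt r.$$
This is at most $1/2$ when $N$ is large and $\varepsilon\le cN^{-1/2}K^{-3/2}$.

If $E$ is the event of coverage, it follows that $\mathbf P_0(E\cap G')\le C2^{-0.03K}$, with $C$ independent of $A$. For large $A$, (15) gives $\mathbf P(E\cap G')<1/4$. Thus $\mathbf P(E)<1/2$ for large $N$.

**(c)** Use the densities $g_\omega$ with $K=1$ and $\delta=c/\sqrt N$. For small $c$, the two population laws are at total variation distance less than $1-2\alpha$, and so are the two laws of the data. The values of $S(t_1)$ differ by $\delta(b-1)/8$. By (6), the Lorenz curves are at distance at least $cN^{-1/2}$. A band of level $1-\alpha$ with half-width below half this distance would give a test with both error probabilities at most $\alpha$, which is impossible.

**(d)** Let $X$ be uniform and $Y=1+\sigma B$, where $B$ is independent of $X$ and Bernoulli with parameter $1/2$ or $1/2+\eta$, $\eta=c/\sqrt n$. Both superpopulations belong to $\mathcal M(\sigma)$.

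Couple the two experiments using the same frame and the same sample. Couple the vectors of sampled $B_i$ maximally. For small $c$, they coincide with probability at least $1/2+\alpha$. Couple the non-sampled $B_i$ monotonically and independently across units. With probability tending to one, at least $N\eta/2$ of them differ, and both population proportions of ones are at most $3/4$.

When the proportion of ones is $a\le3/4$, the Lorenz ordinate at $1/4$ is $1/\{4(1+\sigma a)\}$. So, for large $n$, with probability greater than $2\alpha$ the data coincide while the targets differ by at least $\sigma\eta/32$. This holds for both $L$ and $L_N$. On that event, a band with $\varepsilon<\sigma\eta/64$ misses at least one of the two targets. One of its two error probabilities therefore exceeds $\alpha$. ∎

### Proof of Corollary 1

Part (i) follows from Proposition 1, since $n^{(2\beta-1)/3}\le n/\log n$ for large $n$.

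For (ii), apply Proposition 3(a) with $\Delta=n$. By (9),
$$\mathrm{Ent}(P_R)\ge n\log\frac1{bf}-\frac12\log n-C,$$
so the deficit is $o(\mathrm{Ent}(P_R))$, uniformly over frames.

Finally, $\hat L_H$ is a polygon with at most $n$ sides, so it is affine on an interval of length at least $1/n$. For $Y=X$ uniform, $L$ is a quadratic with positive second derivative. Its distance from any affine function on that interval is at least $cn^{-2}$. ∎
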